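# The Block Second Order Richardson Algorithm and the Limits of Matrix Parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

O'Leary wrote the block conjugate gradient algorithm as a three term recurrence with $s\times s$ parameter matrices, and proposed obtaining block forms of other second order methods by choosing these matrices differently. We bound the factor by which constant real parameter matrices can improve on the asymptotic rate of the best constant real scalars, when all $s$ systems are required to converge. For real spectra there is no improvement. For complex spectra the factor is $O(s)$, and for spectra in a fixed acute sector about the positive axis it is $O(\sqrt s)$. Both orders are attained, for all large $s$ divisible by 8, on spectra of three points. If the parameters must serve a whole convex set in such a sector, the factor is bounded independently of $s$.

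## 1. INTRODUCTION

Second order methods solve linear systems by three term recurrences and need no inner products. Frankel [8] and Golub and Varga [9] found the best parameters for positive spectra, and Manteuffel [11, 12] treated complex spectra by enclosing them in ellipses. Niethammer and Varga [13] and Eiermann, Niethammer, and Varga [7] showed that longer recurrences can exploit other shapes. The same theory has been applied to momentum methods for games by Azizian et al. [2] and by Zhang and Wang [19]. In these analyses the parameters are scalars.

O'Leary [14, Sec. 3] showed that the residuals of the block conjugate gradient algorithm for $s$ systems satisfy

$$R^{(k+1)}=R^{(k)}+\left[-AR^{(k)}+(R^{(k)}-R^{(k-1)})\eta_{k-1}\right]\omega_{k+1},\tag{1}$$

where $\eta_k$ and $\omega_k$ are $s\times s$ matrices. The coupling of the columns is valuable: her Theorem 5 replaces the condition number $\lambda_n/\lambda_1$ by $\lambda_n/\lambda_s$. She suggested, without pursuing it, that other parameter matrices in (1) might give block versions of the Chebyshev and Richardson methods.

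Later work has refined the theory of the block conjugate gradient algorithm itself [4, 17], and has saved inner products by sharing scalar parameters among the columns [10]. We know of no analysis of (1) with prescribed matrix parameters. The closest lower bounds are those of Arjevani, Shalev-Shwartz, and Shamir [1] for stationary iterations on a single positive definite system. Bounds which hold for all polynomial methods [7], or for all matrix-vector algorithms [5], do not detect the order of the recurrence.

This paper considers the block Richardson case, in which $\eta$ and $\omega$ are constant. Define the speedup as the ratio of the best asymptotic rate with $s\times s$ parameters to the best rate with scalar parameters. There are three conclusions:

(1) For positive spectra the speedup is exactly one. In particular, the rate associated with $\lambda_n/\lambda_s$ is unavailable when $\lambda_1<\lambda_s$, even if every eigenvalue is known.

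(2) For complex spectra the speedup is $O(s)$, and within a fixed acute sector it is $O(\sqrt s)$. Neither order can be improved.

(3) For convex sets within such a sector the speedup is $O(1)$. On these sets a wide block is no substitute for a long recurrence.

The first conclusion can also be obtained by the argument of [1]. The main results are the second and third.

In Sec. 2 we state the algorithm and derive identities for its characteristic roots. Section 3 contains the bounds for arbitrary spectra, and Sec. 4 the bound for convex sets. The examples are constructed in Sec. 5, and some open questions are listed in Sec. 6.

Arithmetic is exact, and $A$, $\eta$, and $\omega$ are real. A preconditioner $M$ is included by reading $AM$ for $A$ in the residual recurrence. The set $\Sigma$ which contains the eigenvalues is nonempty, compact, and symmetric about the real axis, and $0\notin\Sigma$. Its points are written $\lambda=x+iy$. When $\Sigma$ lies in the open right half plane we put

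$$x_1=\min_\Sigma x,\qquad x_2=\max_\Sigma x,\qquad p=\max_\Sigma \frac{y^2}{x},\qquad \Gamma=\frac{x_1}{\sqrt{x_2(x_1+p)}}\le1 .$$

For $\tau\ge1$, $S_\tau$ denotes the sector $|y|\le\tau x$, $x>0$.

## 2. THE BLOCK SECOND ORDER RICHARDSON ALGORITHM

We wish to solve $AX=B$, where $B$ has $s$ columns.

**ALGORITHM B-R2.** Given $s\times s$ matrices $\eta$ and $\omega$ and an initial guess $X^{(0)}$, let $X^{(-1)}=X^{(0)}$, and for $k=0,1,\dots$ compute

$$R^{(k)}=B-AX^{(k)},\qquad X^{(k+1)}=X^{(k)}+\left[R^{(k)}+(X^{(k)}-X^{(k-1)})\eta\right]\omega .$$

The residuals satisfy (1). If $\omega g=0$, then $R^{(k)}g$ never changes, so we assume that $\omega$ is nonsingular. Put $\beta=\eta\omega$. The *roots at* $\lambda$ are the $2s$ solutions $z_j$ of

$$\det\left[(z-1)(zI-\beta)+\lambda z\omega\right]=0.\tag{2}$$

They are the eigenvalues of

$$C(\lambda)=\begin{pmatrix}I+\beta-\lambda\omega&I\\-\beta&0\end{pmatrix}.$$

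**LEMMA 1.** *Let $A$ be nonsingular, and let $\rho$ be the largest modulus of a root at an eigenvalue of $A$. Then $\limsup\|R^{(k)}\|^{1/k}\le\rho$, with equality for some $R^{(0)}$.*

*Proof.* Reducing $A$ to triangular form shows that the eigenvalues of the map $(R^{(k)},R^{(k-1)})\mapsto(R^{(k+1)},R^{(k)})$ are the roots. This gives the inequality.

Now let $u^TA=\lambda u^T$ with $u\neq0$, let $z\ne0$ be a root at $\lambda$, and let $g\neq0$ be a null vector of the matrix in (2). By (1),

$$u^T\left(zR^{(k)}-R^{(k-1)}\beta\right)g=z^k\,u^TR^{(0)}(zI-\beta)g .$$

Here $(zI-\beta)g\ne0$, since otherwise $\omega g=0$. Thus the right side is nonzero for some real $R^{(0)}$. ∎

We say that the algorithm *has rate* $r>0$ on $\Sigma$ if $|z_j|\le e^{-r}$ for all roots at all $\lambda\in\Sigma$. Let $r_s=r_s(\Sigma)$ be the supremum of the rates over all $\eta$ and $\omega$, or zero if there are none. Multiples of the identity are allowed, so $r_s\ge r_1$.

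Since $z=1$ is never a root, we may change variables to

$$v=\frac{1+z}{1-z},\qquad \xi=\operatorname{Re}v .$$

Then

$$\log\frac1{|z|}=\operatorname{artanh}\frac{2\xi}{1+|v|^2}.\tag{3}$$

Substitution in (2) shows that the numbers $v_j$ are the zeros of the monic polynomial

$$f_\lambda(v)=\det\left[(v^2-1)I-\lambda^{-1}(vF-G)\right],\tag{4}$$

where $F=2(I-\beta)\omega^{-1}$ and $G=2(I+\beta)\omega^{-1}$. Angle brackets will denote the mean over the roots at $\lambda$.

**LEMMA 2.** *There are real numbers $a,b,c$, independent of $\lambda$, such that*

$$\langle v\rangle=\frac a\lambda,\qquad \langle v^2\rangle=1-\frac b\lambda+\frac c{\lambda^2}.\tag{5}$$

*The product $\prod_jz_j=\det\beta$ is also independent of $\lambda$.*

*Proof.* Expand $\log[v^{-2s}f_\lambda(v)]$ in powers of $1/v$, once from the zeros and once from (4). The first two coefficients give (5), with

$$a=\frac{\operatorname{tr}F}{2s},\qquad b=\frac{\operatorname{tr}G}{s},\qquad c=\frac{\operatorname{tr}F^2}{2s}.$$

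For the product, put $z=0$ in (2). ∎

For comparison we need the classical description of the scalar case [11, 12]. Let $d_1,d_2>0$, $\omega=2/(d_1+d_2)$, and $\beta=(d_1-d_2)/(d_1+d_2)$. Equation (2) becomes

$$\lambda=d_1-\tfrac12\left[(d_1+d_2)z+(d_1-d_2)/z\right].$$

Hence the algorithm has rate $r$ on the closed elliptical region with center $d_1$ and horizontal and vertical semiaxes

$$d_1\cosh r-d_2\sinh r,\qquad d_2\cosh r-d_1\sinh r,\tag{6}$$

provided that both are nonnegative.

**LEMMA 3.** *If $\Sigma$ lies in the open right half plane, then $r_1\ge\Gamma/7$.*

*Proof.* Take $d_1=x_2$, $d_2=3\sqrt{x_2(x_1+p)}$, and $\sinh r=x_1/(2d_2)=\Gamma/6$. Then $r\ge\Gamma/7$, and the semiaxes (6) are at least $x_2-x_1/2$ and $d_2/2$. For $\lambda\in\Sigma$,

$$\left(\frac{x_2-x}{x_2-x_1/2}\right)^2\le\frac{x_2-x}{x_2-x_1/2}\le1-\frac{x}{2x_2},\qquad \frac{4y^2}{d_2^2}\le\frac{x}{2x_2}.$$

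Thus the ellipse contains $\Sigma$. ∎

## 3. BOUNDS ON THE RATE FOR ARBITRARY SPECTRA

Suppose that the algorithm has rate $r$ on $\Sigma$, and put $\varepsilon=\tanh r$. By (3), every root satisfies $\varepsilon(1+|v|^2)\le2\xi$. Taking means and using (5), we obtain

$$\varepsilon(|\lambda|^2+a^2)\le\varepsilon|\lambda|^2\left(1+\langle|v|^2\rangle\right)\le2ax,\qquad\lambda\in\Sigma .\tag{7}$$

**THEOREM 1.** *The following hold for every block size $s$.*

(a) *If $r_s>0$, then $\Sigma$ lies strictly on one side of the imaginary axis, and $r_1\ge\log\cosh r_s$.*

(b) *If $\Sigma$ is real and positive and $\kappa=x_2/x_1>1$, then*

$$e^{-r_s}=e^{-r_1}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof.* By (7), $ax>0$ on $\Sigma$ and

$$|1-\varepsilon\lambda/a|\le\sqrt{1-\varepsilon^2}=1/\cosh r .$$

The scalars $\beta=0$, $\omega=\varepsilon/a$ therefore have rate $\log\cosh r$, which proves (a).

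In case (b), the same inequality at $x_1$ and $x_2$ gives $\cosh r\le(\kappa+1)/(\kappa-1)$. Equality is attained in (6) with $d_1=(x_1+x_2)/2$ and $d_2=d_1\tanh r$. ∎

Part (a) shows that no choice of parameters makes Algorithm B-R2 converge from every start for a symmetric indefinite matrix. A related obstruction for first order splittings is given by Wathen [18]. From now on $\Sigma$ lies in the open right half plane.

Put $L=x_1/\varepsilon$. From (7) we have $a\le2L$ and $x+y^2/x\le2a/\varepsilon$, so

$$x_1x_2\le4L^2,\qquad x_1p\le4L^2.\tag{8}$$

Each of the remaining bounds reduces to an estimate of $x_2p$.

**LEMMA 4.** *If $x_2p\le(K^2-4)L^2$ with $K\geq2$, then $\tanh r\le K\Gamma$ and $r\le10Kr_1$.*

*Proof.* By (8), $x_2(x_1+p)\le K^2L^2$, which is the first assertion. If $r\le1$, then Lemma 3 gives $r\le\varepsilon/\tanh1\le10Kr_1$. If $r>1$, then $r_1\ge\log\cosh r\ge r\log\cosh1>0.4r$. ∎

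**THEOREM 2.** *For every $\Sigma$ in the open right half plane,*

$$\tanh r_s\le28s\,\Gamma,\qquad r_s\le280s\,r_1 .$$

*If $\Sigma\subset S_\tau$, then the factor $s$ in both bounds can be replaced by $\tau\sqrt s$.*

*Proof.* By Lemma 4 it suffices to show that $x_2p\le768s^2L^2$, and that $x_2p\le768\tau^2sL^2$ in the sector. In view of (8) we may assume $x_2>2x_1$ and $p>0$. Put $D=16sL^2$.

We first bound $c$. By (5) and (7),

$$|c-b\lambda|=|\lambda|^2\,|\langle v^2\rangle-1|\le2ax/\varepsilon .$$

Taking real parts gives $|c/x-b|\le2a/\varepsilon$. We use this at $x=x_1$ and at $x=x_2$, and find $|c|/(2x_1)\le4a/\varepsilon$. Hence $|c|\le8aL\le D$.

Next we bound $b$. Write $\mu=x/|\lambda|^2$. The $2s$ numbers $\xi_j$ are positive, so

$$\langle\xi^2\rangle\le2s\langle\xi\rangle^2=2sa^2\mu^2\le D\mu^2.\tag{9}$$

Since $\langle(\operatorname{Im}v)^2\rangle=\langle\xi^2\rangle-\operatorname{Re}\langle v^2\rangle$, it follows from (5) that

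$$1+\langle(\operatorname{Im}v)^2\rangle\le\frac{2D+|b|x}{|\lambda|^2}.\tag{10}$$

The imaginary part of the second identity in (5) is

$$2\langle\xi\operatorname{Im}v\rangle=\frac{y(b-2c\mu)}{|\lambda|^2}.$$

The Cauchy–Schwarz inequality, with (9) and (10), now gives

$$\frac{y^2}{x}(b-2c\mu)^2\le4D(2D\mu+|b|).$$

If $|b|>4D\mu$, then $|b-2c\mu|\ge|b|/2$, and this inequality yields $|b|y^2/x\le24D$. If $|b|\le4D\mu$, then directly $|b|y^2/x\le4D$. Therefore

$$|b|\,p\le24D .$$

If $|b|\ge x_2/2$, we have $x_2p\le48D=768sL^2$, and both assertions follow.

Suppose, then, that $|b|<x_2/2$. Let $\lambda'\in\Sigma$ have real part $x_2$. At this point (10) gives $|\lambda'|^2\le2D+x_2^2/2$, so

$$x_2^2\le4D.\tag{11}$$

In the sector $p\le\tau^2x_2$. Hence $x_2p\le4\tau^2D$, and that case is complete.

In the general case, if $p<4sa$, then (11) gives $x_2p\le64s^{3/2}L^2$. We may thus assume $p\ge4sa$. By Lemma 2, the sum

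$$\Lambda=\sum_j\log\frac1{|z_j|}$$

is the same at all points of $\Sigma$, and we estimate it at two of them.

At a point where $y^2/x=p$, we have $\sum\xi_j=2sa\mu\le2sa/p\le\frac12$. By (3), $\log(1/|z_j|)\le2\operatorname{artanh}\xi_j\le3\xi_j$. Thus

$$\Lambda\le6sa/p .$$

At $\lambda'$, the bounds (9)–(11) give $1+\langle|v|^2\rangle\le5D/|\lambda'|^2$. Each root therefore satisfies $1+|v_j|^2\le10sD/|\lambda'|^2$, and by (3),

$$\Lambda\ge\sum_j\frac{2\xi_j}{1+|v_j|^2}\ge\frac{2ax_2}{5D}.$$

Comparison gives $x_2p\le15sD=240s^2L^2$. ∎

For $s=1$, Theorem 2 and Lemma 3 show that $\tanh r_1$ is comparable to $\Gamma$.

## 4. A BOUND FOR CONVEX SETS

In practice the parameters are chosen for a region known to contain the eigenvalues. The roots then vary analytically over this region, and we can use that fact in place of (9), which depends on $s$.

The first lemma is a Schwarz–Pick inequality for the sum of the eigenvalues of a matrix function. The device of passing from spectral radius to norm by an analytic similarity is taken from Bercovici, Foias, and Tannenbaum [3].

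**LEMMA 5.** *Let $T(\lambda)$ be a square rational matrix function. Suppose that on the disc $|\lambda-\lambda_0|\le\delta$ it has no poles and its spectral radius is less than one. If $u_j$ are the eigenvalues of $T(\lambda_0)$, then*

$$\delta\,|\operatorname{tr}T'(\lambda_0)|\le\sum_j(1-|u_j|^2).$$

*Proof.* We may take the disc to be the unit disc. By compactness there is a $q\geq1$ such that $\|T^q\|\le1$ on the unit circle. There the matrix $H=\sum_{k=0}^{q-1}(T^*)^kT^k$ satisfies $H\ge I$ and $T^*HT\le H$.

The matrix Fejér–Riesz theorem [16] states that a matrix trigonometric polynomial which is positive definite on the circle equals $Y^*Y$ there, where $Y$ is a matrix polynomial nonsingular on the closed disc. After clearing a scalar denominator we obtain such a factorization of $H$, with $Y$ and $Y^{-1}$ analytic on the closed disc.

The matrix $S=YTY^{-1}$ has norm at most one on the circle, and hence in the disc. By a constant unitary similarity, make $S(0)$ triangular. Each diagonal entry is then an analytic function bounded by one with $S_{jj}(0)=u_j$, so $|S_{jj}'(0)|\le1-|u_j|^2$. Since $\operatorname{tr}S=\operatorname{tr}T$, the result follows. ∎

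The next lemma is an instance of the Schwarz lemma for the spectral radius; see [15].

**LEMMA 6.** *Suppose that the algorithm has a positive rate on an interval $[x_1,x_2]$ with $x_1<x_2$. Let $\zeta>1$, and let $\nu_1,\dots,\nu_s$ be the eigenvalues of $-(\zeta F+G)/(\zeta^2-1)$. Then each $\nu_j$ has distance at least $(x_2-x_1)/(\zeta^2-1)$ from the interval.*

*Proof.* For fixed $z\neq0$, the solutions $\lambda=\nu_j(z)$ of (2) are the eigenvalues of $-(z-1)(zI-\beta)\omega^{-1}/z$. They avoid the interval when $|z|>1$, and they are all of order $|z|$ as $z\to\infty$.

Let $\phi$ map the complement of the interval conformally onto the unit disc, with $\phi(\infty)=0$. For $k\geq1$, the function $\sum_j\phi(\nu_j(z))^k$ is analytic for $|z|>1$, bounded by $s$, and $O(|z|^{-k})$ at infinity. It is therefore bounded by $s|z|^{-k}$. Taking $k$th roots and the upper limit gives $|\phi(\nu_j(z))|\le1/|z|$, or equivalently

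$$|\nu_j(z)-x_1|+|\nu_j(z)-x_2|\ge\tfrac12(x_2-x_1)\left(|z|+|z|^{-1}\right).$$

The left side is at most $x_2-x_1$ plus twice the distance from $\nu_j(z)$ to the interval. The choice $z=(\zeta+1)/(\zeta-1)$, which corresponds to $v=-\zeta$, gives the result. ∎

**THEOREM 3.** *If $\Sigma$ is convex and $\Sigma\subset S_\tau$, then for every $s$,*

$$\tanh r_s\le290\,\tau^{3/2}\Gamma,\qquad r_s\le2900\,\tau^{3/2}r_1 .$$

*Proof.* As before, we may assume $x_2>2x_1$ and $p>0$. By symmetry and convexity, $[x_1,x_2]\subset\Sigma$.

Choose $x+iy\in\Sigma$ with $y>0$ and $y^2/x=p$. Then $\Sigma$ contains the triangle whose vertices are $x\pm iy$ and the endpoint of $[x_1,x_2]$ farther from $x$. Its horizontal width $w$ is at least $x_2/4\ge y/(4\tau)$. Its inscribed disc has a center $\lambda_0\in[x_1,x_2]$ and a radius $\delta$ satisfying

$$\delta=\frac{yw}{y+\sqrt{y^2+w^2}}\ge\frac y{9\tau},\qquad\lambda_0\le x+y\le2\tau x.\tag{12}$$

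For $\zeta>1$ define

$$g(\zeta)=\frac{\partial}{\partial\lambda}\log f_\lambda(-\zeta)\Big|_{\lambda=\lambda_0}.$$

We bound $|g|$ from above and from below.

Let $V=(I+C(\lambda))(I-C(\lambda))^{-1}$, and apply Lemma 5 to $T=(V-\zeta I)(V+\zeta I)^{-1}$. Its eigenvalues are $u_j=(v_j-\zeta)/(v_j+\zeta)$, so

$$\operatorname{tr}T=2s-2\zeta\frac{\partial}{\partial\zeta}\log f_\lambda(-\zeta),\qquad 1-|u_j|^2\le\frac{4\xi_j}{\zeta}.$$

At $\lambda_0$ we have $\sum\xi_j=2sa/\lambda_0$, and the lemma gives $|g'(\zeta)|\le4sa/(\lambda_0\delta\zeta^2)$. Since $f_\lambda$ is monic, $g(\zeta)\to0$ as $\zeta\to\infty$. Integration yields

$$|g(\zeta)|\le\frac{4sa}{\lambda_0\delta\zeta}.$$

On the other hand, by (4),

$$g(\zeta)=-\frac s{\lambda_0}+\sum_{j=1}^s\frac1{\lambda_0-\nu_j}.$$

Take $\zeta^2=1+(x_2-x_1)/(2\lambda_0)$, which is at least $x_2/(2\lambda_0)$. Lemma 6 gives $|\lambda_0-\nu_j|\ge2\lambda_0$, and so $|g(\zeta)|\ge s/(2\lambda_0)$.

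Combining the two bounds with (12), we obtain

$$2L\ge a\ge\frac{\delta\zeta}8\ge\frac{\sqrt{x_2p}}{144\,\tau^{3/2}}.$$

Lemma 4 now applies with $K=290\tau^{3/2}$. ∎

For example, let $\Sigma=\{\kappa^{-1}\le x\le1,\ |y|\le x\}$ with $\kappa$ large. Then $r_s$ is of order $\kappa^{-1}$, uniformly in $s$. The best rate of a polynomial method is the value at the origin of the Green's function of the complement of $\Sigma$ with pole at infinity [7]. The enclosing triangle has exterior angle $3\pi/2$ at the origin, and this value is at least of order $\kappa^{-2/3}$. Thus Theorem 3 is stronger here, by a power of $\kappa$, than any bound valid for all polynomial methods.

## 5. EXAMPLES WHICH ATTAIN THE BOUNDS

We now show that Theorem 2 has the correct dependence on $s$. The spectra have the form

$$\Sigma=\{\lambda_0,\bar\lambda_0,\ell\},\qquad\lambda_0=x_0+iy_0,\qquad x_0,y_0,\ell>0 .$$

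On three points the roots can be prescribed freely, apart from a number of conditions which does not grow with $s$.

**LEMMA 7.** *Let $m\ge6$. Let $Z_0$ and $Z_1$ be lists of $2m$ numbers in $0<|z|<1$, with $Z_1$ closed under conjugation. Let a subscript $0$ denote evaluation on $Z_0$ with $\lambda=\lambda_0$, and a subscript $1$ evaluation on $Z_1$ with $\lambda=\ell$. Suppose that $q_0=q_1$ for each of*

$$\text{(a) } q=\prod z,\qquad\text{(b) } q=\lambda^{-m}\prod(1-z),\qquad\text{(c) } q=\lambda\langle v\rangle,$$

*and that*

$$q_1=\operatorname{Re}q_0+\frac{\ell-x_0}{y_0}\operatorname{Im}q_0\tag{13}$$

*for each of*

$$\text{(d) } q=\langle z\rangle,\quad\text{(e) } q=\langle z^{-1}\rangle,\quad\text{(f) } q=\lambda^2\langle v^2-1\rangle,\quad\text{(g) } q=\lambda^3\langle v^3-3v\rangle .$$

*Then there are real parameters of size $s=2m$ whose roots on $\Sigma$ all belong to $Z_0$, $\bar Z_0$, or $Z_1$.*

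*Proof.* To a complex ternary form $\Phi$ of degree $m$ associate the three polynomials

$$f_\lambda(v)=\Phi(v^2-1,\ v/\lambda,\ 1/\lambda)=\sum_{k=0}^{2m}g_kv^{2m-k},\qquad\lambda\in\Sigma .\tag{14}$$

These are the restrictions of $\Phi(T,X,Y)$ to the three distinct irreducible conics $YT=\lambda(X^2-Y^2)$. They all vanish exactly when $\Phi$ is divisible by the product of the three quadratic forms. The triples (14) therefore form a space of dimension

$$\binom{m+2}2-\binom{m-4}2=3(2m+1)-12 .$$

We have $f_\lambda=\sum_{j=0}^m\lambda^{-j}(v^2-1)^{m-j}c_j(v)$, where $\deg c_j\le j$. It follows that

$$g_0,\qquad\lambda g_1,\qquad\lambda^mf_\lambda(1),\qquad\lambda^mf_\lambda(-1)$$

are constant on $\Sigma$, and that

$$\lambda^2(g_2+mg_0),\qquad\lambda^3\left(g_3+(m-1)g_1\right),\qquad\lambda^mf_\lambda'(1),\qquad\lambda^mf_\lambda'(-1)$$

are affine functions of $\lambda$. These are twelve linear conditions on a triple. They are independent, because $g_0,\dots,g_3$, $f(\pm1)$, and $f'(\pm1)$ are independent functionals on polynomials of degree at most $2m$. Hence they characterize the triples (14).

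Now take the monic polynomials whose zeros $v$ correspond to $Z_0$, $\bar Z_0$, and $Z_1$. For each of them,

$$f(-1)=\frac{4^m}{\prod(1-z)},\qquad\frac{f(1)}{f(-1)}=\prod z,$$

$$\frac{f'(-1)}{f(-1)}=m\langle z-1\rangle,\qquad\frac{f'(1)}{f(1)}=m\langle1-z^{-1}\rangle .$$

With $P_1=\sum v$, $P_2=\sum(v^2-1)$, and $P_3=\sum(v^3-3v)$, Newton's identities give

$$g_1=-P_1,\qquad g_2+m=\frac{P_1^2-P_2}2,\qquad g_3+(m-1)g_1=-\frac{P_1^3-3P_1P_2+2P_3}6 .$$

Equation (13) says that $q_0,\bar q_0,q_1$ are the values of an affine function at $\lambda_0,\bar\lambda_0,\ell$. Thus (a)–(g) imply the twelve conditions, and our polynomials arise from a form $\Phi$ with $\Phi(1,0,0)=1$.

By a theorem of Dickson [6], every complex ternary form of degree $m$ is the determinant of an $m\times m$ matrix of linear forms. We may therefore write $\Phi=\det(TI-XF+YG)$. Since $f_\lambda(-1)\ne0$, the matrix $F+G$ is nonsingular. The complex parameters

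$$\omega=4(F+G)^{-1},\qquad\beta=(G-F)(F+G)^{-1},\qquad\eta=\beta\omega^{-1}$$

then reproduce (4).

Finally, replace each complex entry by its real $2\times2$ representation. This adjoins to the roots at $\lambda$ the conjugates of the roots at $\bar\lambda$, and so introduces no new values. ∎

**THEOREM 4.** *There is a constant $c_0>0$ with the following properties.*

(i) *For all sufficiently large $s$ divisible by 8, there is a three point set $\Sigma$ in the open right half plane with $r_s\ge c_0\,s\,r_1$.*

(ii) *For all sufficiently large even $s$, there is a three point set $\Sigma\subset S_1$ with $r_s\ge c_0\sqrt s\,r_1$.*

*Proof.* Let $s=2m$. In each case we let $\ell$, $Z_0$, and $Z_1$ depend on a fixed number of real unknowns, and we write (a)–(g) as equally many real equations. Conditions (a) and (b) are used in logarithmic form and divided by $2m$.

After the scalings indicated below, the equations are continuous and converge locally uniformly as $m\to\infty$. We exhibit a solution of the limit equations at which the Jacobian is nonsingular. By the stability of the Brouwer degree, the exact equations then have solutions for all large $m$, and these tend to the limit solution.

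Most roots will have the form $z=e^{-ht+i\theta}$, with $0<\theta<2\pi$, $t>0$, and $h\to0$. If $w=\cot(\theta/2)$, then

$$v=iw+\tfrac12ht(1+w^2)+O(h^2),$$

$$\chi:=\arg(1-z)-\tfrac12(\theta-\pi)=\tfrac12htw+O(h^2).$$

In the limit equations, square brackets denote the mean over the roots of this form in $Z_0$.

(i): Let $h=K/m^2$, where $K$ is a large constant, and let $\lambda_0=ie^{-ih}$. The list $Z_0$ consists of the four numbers $e^{-ht_k+i\theta_k}$, $k=1,\dots,4$, each repeated $m/2$ times. The list $Z_1$ consists of $e^{-ht\pm i\theta}$, each repeated $m-2$ times, and four roots with $v=mu_k$. The $u_k$ are the zeros of the real quartic determined by the power sums

$$\sum u_k=\sigma_1,\qquad\sum u_k^2=\sigma_2,\qquad\sum u_k^3=\sigma_3,\qquad\sum u_k^4=0 .$$

We fix $w_1=-1$, $w_2=1$, and $t_3=t_4=1/100$. The ten unknowns are $\theta_3,\theta_4,t_1,t_2,\theta,\ell,\sigma_1,\sigma_2,\sigma_3,t$. Let $\vartheta$ be the mean of the $\theta_k$ when $w_3=-5$ and $w_4=1/5$.

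The products over $Z_1$ in (a) and (b) are positive. Since $4$ divides $m$, the arguments in (a) and (b) agree if we require that $\langle\chi\rangle_0=-h/2$ and that $[\theta_k]$ be a multiple of $2\pi/m$ nearest to $\vartheta$. The limit equations are as follows.

| Condition | Limit equation |
|---|---|
| Mean of the $\theta_k$ | $[\theta_k]=\vartheta$ |
| Difference of (d) and (e) | $[\sin\theta_k]=0$ |
| Mean of $\chi$, divided by $h$ | $[t_kw_k]=-1$ |
| Imaginary part of (c), divided by $h$ | $[t_k(1+w_k^2)]=-2[w_k]$ |
| Sum of (d) and (e) | $\cos\theta=[\cos\theta_k]$ |
| Modulus of (b) | $\log\ell=[\log(1+w_k^2)]-\log(1+w^2)$ |
| Real part of (c) | $\sigma_1=-2[w_k]/\ell$ |
| (f), divided by $m$ | $\sigma_2=0$ |
| (g), divided by $m^2$ | $\sigma_3=0$ |
| Modulus of (a), divided by $h$ | $t=[t_k]-K^{-1}\sum u_k^{-1}$ |

We solve them in order. The first two hold at $w_3=-5$, $w_4=1/5$. Their Jacobian in $(\theta_3,\theta_4)$ is nonsingular, because $\cos\theta_3=12/13$ and $\cos\theta_4=-12/13$. The next two become

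$$t_1-t_2=3.952,\qquad t_1+t_2=4.6648,$$

and have a positive solution. We then find $\theta=\pi/2$, $\ell=\sqrt{13/5}$, $\sigma_1=12/(5\ell)$, and $\sigma_2=\sigma_3=0$.

By Newton's identities, the numbers $-\sigma_1/u_k$ are the zeros of

$$X^4+4X^3+12X^2+24X+24 .$$

This polynomial has positive coefficients and satisfies the Hurwitz condition $4\cdot12\cdot24>24^2+4^2\cdot24$. Hence $\operatorname{Re}u_k>0$. Finally, $t>0$ once $K$ is fixed large enough. The full Jacobian is block triangular with nonsingular diagonal blocks.

Lemma 7 therefore applies for large $m$. The four exceptional roots have $\log(1/|z|)$ of order $1/m$, and for all other roots it is of order $h$. Thus $r_s$ is at least a constant multiple of $h$.

On the other hand, $\Gamma=\ell^{-1/2}\sin^{3/2}h$. Theorem 2 with block size one gives $r_1=O(h^{3/2})$. Since $h^{-1/2}=s/(2\sqrt K)$, this proves (i).

(ii): Let $h=K/\sqrt m$, $\lambda_0=e^{i\pi/4}$, and $\ell=dh^2$. The list $Z_1$ consists of $2m$ copies of $e^{-h}$. The list $Z_0$ consists of

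- $2m-3$ roots equal to $e^{-ht+i\theta_k}$, $k=1,2,3$, in proportions tending to $7:18:17$;
- one root with $v=u\sqrt m$;
- the two zeros of $z^2-PQz+P$.

The last two roots have product $P$, and the sum of their reciprocals is $Q$. We define $P\ne0$ so that (a) holds, and define a real $Q$ so that (e) holds. For $t$ in a compact subset of $(0,1)$,

$$\log|P|=-2K\sqrt m\,(1-t+o(1)),\qquad Q=O(m).$$

These two roots therefore tend to zero, and they contribute $O(1/m)$ to the means in the other conditions.

Seven real unknowns remain, namely $\theta_1,\theta_2,\theta_3,d,t$ and the complex number $u$. Let $\vartheta$ be the value of $[\theta_k]$ at $(w_1,w_2,w_3)=(-2,-3,4)$. The arguments in (b) agree if $\langle\arg(1-z)\rangle_0$ lies in $\pi/8+(\pi/m)\mathbb Z$, and we prescribe a value in this set nearest to $(\vartheta-\pi)/2$. We write (c) as $\langle v\rangle_0=\ell\langle v\rangle_1/\lambda_0$. The limit equations are as follows.

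| Condition |Limit equation |
|---|---|
| Argument of (b) | $[\theta_k]=\vartheta$ |
| Imaginary part of (c) | $[w_k]=0$ |
| (d) | $[(1+w_k)/(1+w_k^2)]=0$ |
| Modulus of (b) | $\log(4d)=[\log(1+w_k^2)]$ |
| (g), divided by $\sqrt m$ | $\operatorname{Re}u^3=0$ |
| (f) | $\operatorname{Re}u^2+\operatorname{Im}u^2=2[1+w_k^2]$ |
| Real part of (c), divided by $h$ | $t\,[1+w_k^2]=2\sqrt2\,d-K^{-1}\operatorname{Re}u$ |

The first three hold at $(-2,-3,4)$. After nonzero scalings and one elementary operation, their Jacobian in the $w_k$ has columns $\left(1+w_k^2,\ (1+w_k^2)^2,\ 1-w_k\right)^T$, and

$$\det\begin{pmatrix}5&10&17\\25&100&289\\3&4&-3\end{pmatrix}=-1260\ne0 .$$

The fourth equation determines $d>0$. The fifth has the simple solution $\arg u=\pi/6$, and the sixth then determines $|u|>0$. The inequality of the arithmetic and geometric means gives $4d\le[1+w_k^2]$. Hence the last equation gives $0<t<1/\sqrt2$ once $K$ is fixed large enough. Again the Jacobian is block triangular and nonsingular.

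Since $\operatorname{Re}u>0$, every root has $\log(1/|z|)$ at least a constant multiple of $h$. By Lemma 7 the same is true of $r_s$. Here $\Gamma\le\sqrt2\,\ell$, so $r_1=O(h^2)$. Since $h^{-1}=\sqrt{s/2}/K$, this proves (ii). ∎

Part (ii) shows that the convexity hypothesis cannot be dropped from Theorem 3. In that example $r_s$ is of order $\sqrt{r_1}$, which is also the largest order permitted by Theorem 1(a).

## 6. REMARKS AND CONCLUSIONS

The results are collected in Table 1. No attempt has been made to reduce the constants.

**TABLE 1.** Speedup $r_s/r_1$ of Algorithm B-R2

| Set $\Sigma$ in the open right half plane | Upper bound | Attained |
|---|---|---|
| Real | $1$ | Exactly |
| Convex, in $S_\tau$ | $2900\,\tau^{3/2}$ | In order, by scalars, for fixed $\tau$ |
| Arbitrary, in $S_\tau$ | $280\,\tau\sqrt s$ | In order, for fixed $\tau$ and large even $s$ |
| Arbitrary | $280\,s$ | In order, for large $s$ divisible by 8 |

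If the parameters in (1) are prescribed in advance but may change arbitrarily with $k$, then matrices give nothing in the worst case. To see this, take all columns of $R^{(0)}$ but the first to be zero. The first column of $R^{(k)}$ is then $\mathcal P(A)r_1^{(0)}$, where $\mathcal P$ is a real polynomial of degree at most $k$ with $\mathcal P(0)=1$. A scalar recurrence can reproduce $\mathcal P$, using one step for each linear factor and two for each quadratic factor. This is why we have concentrated on constant parameters.

The examples of Sec. 5 are not offered as practical solvers. Their advantage persists on a neighborhood of the three eigenvalues, but we have not estimated the size of that neighborhood, the norms of the parameters, or the transient growth of the residuals.

Two questions about convex sets remain open. We do not know whether the bound in Theorem 3 can be made independent of $\tau$. Nor do we know its best constant, or even whether some convex set has $r_s>r_1$.

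## REFERENCES

1. Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, On lower and upper bounds in smooth and strongly convex optimization, *J. Mach. Learn. Res.* 17(126):1–51 (2016).
2. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, Accelerating smooth games by manipulating spectral shapes, in *Proc. AISTATS*, 2020.
3. H. Bercovici, C. Foias, and A. Tannenbaum, A spectral commutant lifting theorem, *Trans. Amer. Math. Soc.* 325:741–763 (1991).
4. T. Chen, C. Huber, E. Lin, and H. Zaid, Preconditioning without a preconditioner using randomized block Krylov subspace methods, arXiv:2501.18717, 2025.
5. M. Dereziński, E. N. Epperly, and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
6. L. E. Dickson, Determination of all general homogeneous polynomials expressible as determinants with linear elements, *Trans. Amer. Math. Soc.* 22:167–179 (1921).
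7. M. Eiermann, W. Niethammer, and R. S. Varga, A study of semiiterative methods for nonsymmetric systems of linear equations, *Numer. Math.* 47:505–533 (1985).
8. S. P. Frankel, Convergence rates of iterative treatments of partial differential equations, *Math. Tables Aids Comput.* 4:65–75 (1950).
9. G. H. Golub and R. S. Varga, Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I and II, *Numer. Math.* 3:147–168 (1961).
10. N. Herre, R. B. Morgan, I. Saparamadu, and A. Williams, The twin conjugate gradient method for multiple right-hand sides, arXiv:2612.00381, 2026.
11. T. A. Manteuffel, The Tchebychev iteration for nonsymmetric linear systems, *Numer. Math.* 28:307–327 (1977).
12. T. A. Manteuffel, Optimal parameters for linear second-degree stationary iterative methods, *SIAM J. Numer. Anal.* 19:833–839 (1982).
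13. W. Niethammer and R. S. Varga, The analysis of $k$-step iterative methods for linear systems from summability theory, *Numer. Math.* 41:177–206 (1983).
14. D. P. O'Leary, The block conjugate gradient algorithm and related methods, *Linear Algebra Appl.* 29:293–322 (1980).
15. T. J. Ransford and M. C. White, Holomorphic self-maps of the spectral unit ball, *Bull. London Math. Soc.* 23:256–262 (1991).
16. M. Rosenblum, Vectorial Toeplitz operators and the Fejér–Riesz theorem, *J. Math. Anal. Appl.* 23:139–147 (1968).
17. C. E. Schaerer, D. B. Szyld, and P. J. Torres, A posteriori superlinear convergence bounds for block conjugate gradient, *Electron. Trans. Numer. Anal.* 58:115–135 (2023).
18. A. Wathen, A note on indefinite matrix splitting and preconditioning, arXiv:2412.01554, 2024.
19. G. Zhang and Y. Wang, On the suboptimality of negative momentum for minimax optimization, in *Proc. AISTATS*, 2021.
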